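\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lya}{\mathcal L^{\rm Lya}(\Z,\R^{d\times d})}
\newcommand{\SED}{\Sigma_{\rm ED}}

\title{A short proof of assignability of dichotomy spectrum\\ for uniformly completely controllable\\ discrete time-varying linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Cuong and Doan. If the system $x_{n+1}=A_nx_n+B_nu_n$ in $\R^d$ is uniformly completely controllable and $A_n,A_n^{-1},B_n$ are bounded on $\Z$, then every nonempty union of at most $d$ disjoint compact intervals is the dichotomy spectrum of the closed-loop system for some bounded linear feedback. The feedback comes from a convex combination of two matrix trajectories, and no triangularization is needed. Under the same assumptions, the proof shows more: the closed-loop system can be made kinematically equivalent to any prescribed system $y_{n+1}=C_ny_n$ in $\R^d$ with $C_n$ and $C_n^{-1}$ bounded.
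\end{abstract}

\noindent\emph{Keywords:} Time-varying systems, Dichotomy spectrum, Linear feedback, Kinematic equivalence.

\noindent\emph{MSC:} 34D09, 39A06, 93B55, 93C55.

\section{Introduction}

The dichotomy spectrum, which goes back to Sacker and Sell \cite{SackerSell}, records the uniform exponential growth rates of a time-varying linear system. Prescribing it by feedback is therefore a time-varying form of the pole placement problem. Given a control system
\[
x_{n+1}=A_nx_n+B_nu_n
\]
in $\R^d$ with $A_n,A_n^{-1},B_n$ bounded, one looks for a bounded feedback $u_n=U_nx_n$ such that the spectrum of
\[
x_{n+1}=(A_n+B_nU_n)x_n
\]
is a given nonempty union of at most $d$ compact intervals. Cuong and Doan \cite{CuongDoan} proved that such a feedback exists when the control system is uniformly completely controllable. The purpose of this paper is to derive their theorem directly from the definitions.

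The proof in \cite{CuongDoan} rests on two earlier results. The first is the triangularization theorem of Babiarz, Czornik, Makarov, Niezabitowski and Popova \cite[Theorem 4.6]{Babiarz}, extended to two-sided time. It makes the closed-loop system equivalent to a triangular system of which only the diagonal is prescribed. On $\Z$ the diagonal does not determine the spectrum in general, so a second result is needed. This is a theorem of Battelli and Palmer \cite{Battelli} on triangular differential equations, which has to be carried over to discrete time and combined with a symmetry argument. For later work on necessary and sufficient conditions, in continuous time and in one-sided discrete time, see \cite{BCCD1,BCCD2}.

We use neither result. Instead we prescribe the whole closed-loop system up to kinematic equivalence (Theorem \ref{Equivalence}), which turns out to be easy. Consider the linear matrix equation $X_{n+1}=A_nX_n+B_nV_n$. A solution is generated by the feedback $U_n=V_nX_n^{-1}$ provided that every $X_n$ is invertible, and this invertibility is the only difficulty. On a window twice as long as the controllability time, there are two evident ways to go from the identity to a given invertible matrix: move freely and then steer, or steer and then move freely. The first trajectory is invertible on the first half of the window, and the second on the second half. Since determinants are polynomials, all but finitely many convex combinations of the two are invertible on the whole window. After that, it remains to write down one diagonal system with the required spectrum.

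Several of the surrounding ideas are known. The substitution $V=UX$ is standard; see Abdelgalil and Georgiou \cite[Section 2]{AG}, who discuss the same invertibility problem in continuous time, following Brockett. The property in Theorem \ref{Equivalence} is known as \emph{global Lyapunov reducibility}, and deducing it from assignment of transition matrices on consecutive windows is a device of the continuous-time theory, see \cite{MakarovPopova}. The closest discrete-time work that we know is \cite{Attainability}. There, uniform complete controllability is shown to be necessary for uniform assignment of invertible transition matrices, and sufficient when $A_n$ and $B_n$ are constant. Our contribution is the two-trajectory argument, which handles time-varying coefficients. It is similar in spirit to the classical fact that an algebraic group is the product of any two of its dense open subsets, see \cite[Chapter I]{Borel}.

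The paper is organized as follows. Section \ref{Section2} contains the definitions and the statements. In Section \ref{Section3} we compute the spectrum of a diagonal system (Subsection \ref{Sub3.1}), construct the feedback (Subsection \ref{Sub3.2}) and combine the two (Subsection \ref{Sub3.3}). The proofs do not depend on any of the cited works.

\medskip
\noindent\textbf{Notations}: Vectors carry the Euclidean norm and matrices the induced norm. We write $\mathcal L^\infty(\Z,\R^{d\times s})$ for the set of bounded sequences $(M_n)_{n\in\Z}$ of real $d\times s$ matrices. The set $\Lya$ of \emph{Lyapunov sequences} consists of the sequences of invertible $d\times d$ matrices for which both $(M_n)$ and $(M_n^{-1})$ are bounded.

\section{Preliminaries and main results}\label{Section2}

\subsection{Dichotomy spectrum and kinematic equivalence}

For $M\in\Lya$, the system
\begin{equation}\label{Free}
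x_{n+1}=M_nx_n,\qquad n\in\Z,
\end{equation}
has the \emph{evolution operator} given by $\Phi_M(n,n):=\id$ and, for $m>n$, by
\[
\Phi_M(m,n):=M_{m-1}\cdots M_n,\qquad \Phi_M(n,m):=\Phi_M(m,n)^{-1}.
\]
An \emph{exponential dichotomy} of \eqref{Free} consists of constants $L,\beta>0$ and projections $(P_n)_{n\in\Z}$ with $P_{n+1}M_n=M_nP_n$ such that
\begin{equation}\label{ED}
\|\Phi_M(n+r,n)P_n\|\le Le^{-\beta r},\qquad
\|\Phi_M(n-r,n)(\id-P_n)\|\le Le^{-\beta r}
\end{equation}
for all $n\in\Z$ and all integers $r\ge0$.

\begin{definition}[Dichotomy spectrum]
The \emph{dichotomy spectrum} $\SED(M)$ is the set of $\gamma\in\R$ for which $x_{n+1}=e^{-\gamma}M_nx_n$ has no exponential dichotomy.
\end{definition}

Two sequences $M,C\in\Lya$ are \emph{kinematically equivalent} if some $T\in\Lya$ satisfies $M_nT_n=T_{n+1}C_n$ for all $n\in\Z$. In this case $\Phi_M(m,n)=T_m\Phi_C(m,n)T_n^{-1}$. Hence $(P_n)$ are dichotomy projections for $e^{-\gamma}C$ if and only if $(T_nP_nT_n^{-1})$ are dichotomy projections for $e^{-\gamma}M$, and so
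\begin{equation}\label{Invariance}
\SED(M)=\SED(C).
\end{equation}

\begin{remark}
The customary condition $P_{n+1}M_n=M_nP_n$ is not written out in \cite{CuongDoan}. Our proof is valid with or without it: the dichotomies that we construct satisfy it, and we exclude dichotomies by means of \eqref{ED} alone. The evolution operator in \cite{CuongDoan} is indexed with a shift by one, which on $\Z$ only renumbers the projections.
\end{remark}

\subsection{Setting and statement of the main results}

Fix $A\in\Lya$ and $B\in\mathcal L^\infty(\Z,\R^{d\times s})$. We study the control system
\begin{equation}\label{Control}
x_{n+1}=A_nx_n+B_nu_n,\qquad n\in\Z.
\end{equation}

\begin{definition}[Uniform complete controllability]\label{UCC}
We say that \eqref{Control} is \emph{uniformly completely controllable} if there are $\alpha>0$ and $K\in\N$ with the following property. For every $j\in\Z$ and $\xi\in\R^d$, some inputs $u_j,\dots,u_{j+K-1}$, each of norm at most $\alpha\|\xi\|$, steer \eqref{Control} from $x_j=0$ to $x_{j+K}=\xi$.
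\end{definition}

The following is the main theorem of Cuong and Doan \cite[Theorem 5]{CuongDoan}.

\begin{theorem}[Assignability of dichotomy spectrum]\label{Main}
Let \eqref{Control} be uniformly completely controllable, and let $[a_1,b_1],\dots,[a_\ell,b_\ell]$ be disjoint compact intervals, possibly single points, with $1\le\ell\le d$. Then there is $U\in\mathcal L^\infty(\Z,\R^{s\times d})$ such that $A+BU\in\Lya$ and
\[
\SED(A+BU)=\bigcup_{i=1}^{\ell}[a_i,b_i].
\]
\end{theorem}

We obtain it from a stronger statement.

\begin{theorem}[Assignability up to kinematic equivalence]\label{Equivalence}
Let \eqref{Control} be uniformly completely controllable and let $C\in\Lya$. Then there is $U\in\mathcal L^\infty(\Z,\R^{s\times d})$ such that $A+BU$ belongs to $\Lya$ and is kinematically equivalent to $C$.
\end{theorem}

\begin{remark}
Kinematic equivalence also preserves the Lyapunov exponents $\limsup_{n\to\infty}\frac1n\log\|x_n\|$ of nonzero solutions. Taking $C_n=\operatorname{diag}(e^{\mu_1},\dots,e^{\mu_d})$ in Theorem \ref{Equivalence} therefore assigns arbitrary exponents $\mu_1,\dots,\mu_d$, with multiplicities. This recovers, for \eqref{Control}, the assignability of the Lyapunov spectrum proved in \cite{Babiarz}.
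\end{remark}

\section{Proof of the main results}\label{Section3}

The proof has two independent parts. The first supplies a target system $D$ with the required spectrum. The second proves Theorem \ref{Equivalence}, which we then apply to $D$.

\subsection{Dichotomy spectrum of a slowly varying diagonal system}\label{Sub3.1}

We let the $i$-th growth rate sweep $[a_i,b_i]$ more and more slowly, so that it stays near each value for arbitrarily long times.

\begin{proposition}\label{Diagonal}
Let $[a_1,b_1],\dots,[a_d,b_d]$ be compact intervals, not necessarily disjoint, and put
\[
\lambda^i_n:=a_i+(b_i-a_i)\sin^2\sqrt{|n|},\qquad
D_n:=\operatorname{diag}\big(e^{\lambda_n^1},\dots,e^{\lambda_n^d}\big).
\]
Then $D\in\Lya$ and $\SED(D)=\bigcup_{i=1}^d[a_i,b_i]$.
\end{proposition}

\begin{proof}
Since $\lambda^i_n\in[a_i,b_i]$, we have $D\in\Lya$. Suppose that $\gamma$ has distance $\beta>0$ from the union of the intervals. For each $i$, either $\lambda^i_n-\gamma\le-\beta$ for all $n$, or $\lambda_n^i-\gamma\ge\beta$ for all $n$. The constant projection onto the coordinates of the first kind gives an exponential dichotomy of $e^{-\gamma}D$, with $L=1$.

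Now let $\gamma\in[a_i,b_i]$. Write $\gamma=a_i+(b_i-a_i)\sin^2\theta$ with $\theta\ge0$, and put $n_j:=\lfloor(\theta+j\pi)^2\rfloor$. For each fixed $r\in\Z$ we have $\sqrt{|n_j+r|}-(\theta+j\pi)\to0$ as $j\to\infty$, and hence $\lambda^i_{n_j+r}\to\gamma$. Thus the $i$-th diagonal entry $\psi(m,n)>0$ of the evolution operator of $e^{-\gamma}D$ satisfies
\[
\lim_{j\to\infty}\psi(n_j+r,n_j)=1\qquad\text{for every } r\in\Z.
\]
Assume that $e^{-\gamma}D$ has an exponential dichotomy, and let $q_n$ be the $(i,i)$ entry of $P_n$. The evolution operator is diagonal, so taking $(i,i)$ entries in \eqref{ED} gives
\[
1\le|q_n|+|1-q_n|\le Le^{-\beta r}\left(\frac1{\psi(n+r,n)}+\frac1{\psi(n-r,n)}\right).
\]
Setting $n=n_j$ and letting $j\to\infty$, we get $1\le2Le^{-\beta r}$ for every $r\ge0$, which is impossible. Hence $\gamma\in\SED(D)$.
\end{proof}

\subsection{Feedback from a convex combination of two trajectories}\label{Sub3.2}

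The following lemma selects the convex combination, with a bound that will be the same on all windows.

\begin{lemma}\label{Segment}
For $d,N\in\N$ and $c\ge1$ there is $\delta>0$ with the following property. If $Y_n,Z_n\in\R^{d\times d}$ satisfy
\begin{equation}\label{Hyp}
\|Y_n\|,\|Z_n\|\le c,\qquad \max\{|\det Y_n|,|\det Z_n|\}\ge 1/c
\end{equation}
for $n=0,\dots,N$, then there is $t\in[0,1]$ such that
\[
\big|\det\big((1-t)Y_n+tZ_n\big)\big|\ge\delta\qquad\text{for all } n=0,\dots,N.
\]
\end{lemma}

\begin{proof}
The families $(Y,Z)=(Y_n,Z_n)_{n=0}^N$ satisfying \eqref{Hyp} form a compact set, on which
\[
f(Y,Z):=\max_{0\le t\le1}\ \min_{0\le n\le N}\big|\det\big((1-t)Y_n+tZ_n\big)\big|
\]
is continuous. Each of these $N+1$ determinants is a polynomial in $t$ that is nonzero at $t=0$ or at $t=1$, so it has finitely many roots. Hence $f>0$ on the compact set, and we take $\delta:=\min f$.
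\end{proof}

\begin{proof}[Proof of Theorem \ref{Equivalence}]
Let $\alpha$ and $K$ be as in Definition \ref{UCC}. Consider the matrix equation
\begin{equation}\label{Matrix}
X_{n+1}=A_nX_n+B_nV_n,\qquad X_n\in\R^{d\times d},\quad V_n\in\R^{s\times d}.
\end{equation}
It can be steered from any $X_j=F$ to any $X_{j+K}=G$. Indeed, take as the columns of $V_n$ the inputs that Definition \ref{UCC} provides for the columns of $G-\Phi_A(j+K,j)F$. Then $\|V_n\|\le\alpha\sqrt d\,\|G-\Phi_A(j+K,j)F\|$. Since $A$ and $B$ are bounded and only $K$ steps are taken, all these $V_n$ and $X_n$ have norm at most $c_0(\|F\|+\|G\|)$, with $c_0$ independent of $j,F,G$.

Divide $\Z$ into the windows $k\le n\le k+2K$, where $k\in2K\Z$. We work on one window and put $H:=\Phi_C(k+2K,k)$. Below, all bounds are independent of $k$ and $n$.

\medskip
\noindent\emph{Step 1: Two trajectories from $\id$ to $H$.} We define two solutions $Y,Z$ of \eqref{Matrix} on the window.
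\begin{itemize}
\item On the first half, $k\le n\le k+K$, let $Y_n:=\Phi_A(n,k)$, with zero input. On the second half, steer from $Y_{k+K}$ to $Y_{k+2K}=H$.
\item On the second half, $k+K\le n\le k+2K$, let $Z_n:=\Phi_A(n,k+2K)H$, with zero input. On the first half, steer from $Z_k=\id$ to $Z_{k+K}$.
\end{itemize}
Both solutions start at $\id$ and end at $H$. The matrices $Y_n$ on the first half and $Z_n$ on the second half are products of at most $3K$ terms of the Lyapunov sequences $A,A^{-1},C$. So they are bounded, and their determinants are bounded away from zero. By the steering estimate, the remaining $Y_n,Z_n$ and all inputs are bounded too. Thus \eqref{Hyp} holds throughout the window, with $c$ independent of $k$.

\medskip
\noindent\emph{Step 2: An invertible trajectory from $\id$ to $H$.} Lemma \ref{Segment}, with $N=2K$, gives $t\in[0,1]$ such that
\[
X_n:=(1-t)Y_n+tZ_n
\]
satisfies $|\det X_n|\ge\delta$ on the whole window. Here $t$ may depend on $k$, but $\delta$ does not. By linearity, $X$ solves \eqref{Matrix}, its input $V$ being the same convex combination of the two inputs. Moreover $X_k=\id$ and $X_{k+2K}=H$. The matrices $X_n$ and $V_n$ are bounded, and so is $X_n^{-1}$ by Cramer's rule.

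\medskip
\noindent\emph{Step 3: The feedback.} Put
\[
U_n:=V_nX_n^{-1}\quad(k\le n<k+2K),\qquad
T_n:=X_n\Phi_C(k,n)\quad(k\le n\le k+2K).
\]
Since $T_k=T_{k+2K}=\id$, the definitions on neighbouring windows agree at their common endpoint. By Step 2 we obtain $U\in\mathcal L^\infty(\Z,\R^{s\times d})$ and $T\in\Lya$. For $k\le n<k+2K$,
\[
(A_n+B_nU_n)T_n=(A_nX_n+B_nV_n)\Phi_C(k,n)=X_{n+1}\Phi_C(k,n+1)C_n=T_{n+1}C_n.
\]
Hence $A_n+B_nU_n=T_{n+1}C_nT_n^{-1}$ for all $n\in\Z$. This shows that $A+BU$ is a Lyapunov sequence and that it is kinematically equivalent to $C$.
\end{proof}

\subsection{Proof of the assignability theorem}\label{Sub3.3}

\begin{proof}[Proof of Theorem \ref{Main}]
Put $[a_i,b_i]:=[a_1,b_1]$ for $\ell<i\le d$, and let $D$ be the diagonal sequence of Proposition \ref{Diagonal}. Theorem \ref{Equivalence} with $C=D$ gives a bounded $U$ such that $A+BU\in\Lya$ is kinematically equivalent to $D$. By \eqref{Invariance} and Proposition \ref{Diagonal},
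\[
\SED(A+BU)=\SED(D)=\bigcup_{i=1}^{\ell}[a_i,b_i].\qedhere
\]
\end{proof}

\end{document}
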